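\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\independent}{\perp\mkern-11mu\perp}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\begin{document}

\title{\bf\Large Telling Cause from Effect via Kernel Means of Shuffled Residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The kernel score of Sch\"olkopf, Muandet, Fukumizu and Peters orients an additive noise model by shuffling regression residuals and checking a single marginal distribution. We ask when the shuffle can preserve the law of the cause although no backward model exists. The answer depends on the growth of the mechanism. For Gaussian noise and strictly increasing mechanisms, such causes exist if the mechanism is bounded or grows like $|x|^\alpha$ with $\alpha<1$. They do not exist if it is linear or if $\alpha\ge2$. The linear case is a characterization of the normal law: a random vector observed in Gaussian noise is distributed like its posterior mean plus an independent copy of the estimation error only if it is Gaussian. For Laplace or logistic noise, such causes exist even for linear mechanisms.
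\end{abstract}

\section{Introduction}
A regression model can be checked by simulating from it. We add to each fitted value a residual taken from another observation, and see whether the outcome is distributed like the response. Sch\"olkopf, Muandet, Fukumizu and Peters \cite{SMFP} turned this into a method for causal inference, as an application of their calculus of kernel means. They run the check in both directions of an additive noise model
\begin{equation}\label{eq:anm}
Y=f(X)+U,\qquad X\independent U,
\end{equation}
and prefer the direction in which the kernel means agree better. The causal direction always passes. The method thus relies on the anticausal direction failing, and \cite[Theorem~4]{SMFP} asserts that it fails whenever there is no additive noise model from $Y$ to $X$.

The check, however, sees only one marginal, while the existence of a backward model is a property of the joint law. Our aim is to find out for which mechanisms $f$ and noises $U$ the marginal is enough. Call a distribution of $X$ \emph{blind} if the anticausal check is passed although no backward model exists. We show that
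\begin{itemize}
\item for Gaussian noise and a strictly increasing mechanism that is linear or grows like a power $\alpha\ge2$, there are no blind causes, so that one marginal equation does the work of a full independence assumption;
\item for slowly growing mechanisms, or for noise with heavier tails, blind causes exist throughout large nonparametric classes of models, so that the assertion of \cite{SMFP} does not hold in general.
\end{itemize}
The common idea is to regard the shuffle as a nonlinear map on distributions, which preserves mean and variance. For a linear mechanism with Gaussian noise, this map increases entropy. For a fast mechanism, it cannot reproduce the tail of its input. For a slow mechanism, it pulls the tails inwards, and this forces it to have fixed points.

Section~\ref{sec:prelim} introduces the score and the map. Section~\ref{sec:sound} discusses earlier work and proves the positive results. In Section~\ref{sec:blind} we construct blind causes, and Section~\ref{sec:concl} lists the cases that remain open.

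\section{Kernel Scores}\label{sec:prelim}

\subsection{Kernel maps for shuffled residuals}
Let $k$ be a bounded measurable positive definite kernel on $\R$ with feature map $\Phi$, and write $\mu[X]=\E[\Phi(X)]$. We assume that $k$ is characteristic, i.e., that $\mu[X]$ determines the law of $X$. The Gaussian kernel is an example.

Throughout, $(X,Y)$ satisfies \eqref{eq:anm} and $X$ has finite variance. Put
\[
g(y)=\E[X\mid Y=y],\qquad W=g(Y),\qquad V=X-W .
\]
The model is \emph{reversible} if $X$ is a function of $Y$ plus a variable independent of $Y$. That function must equal $g$ up to a constant, so reversibility means $V\independent Y$. Given an i.i.d.\ sample $(x_i,y_i)_{i\le m}$ with residuals $u_i=y_i-f(x_i)$ and $v_i=x_i-g(y_i)$, the scores of \cite{SMFP} are
\begin{align*}
\Delta_{emp}&=\Bigl\|\frac1m\sum_{i}\Phi(y_i)-\frac1{m^2}\sum_{i,j}\Phi(f(x_i)+u_j)\Bigr\|^2,\\
\Delta^{bw}_{emp}&=\Bigl\|\frac1m\sum_{i}\Phi(x_i)-\frac1{m^2}\sum_{i,j}\Phi(g(y_i)+v_j)\Bigr\|^2 .
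\end{align*}
A tilde marks variables from an independent copy of the model. If $X$ has law $P$, let $TP$ be the law of
\[
X'=W+\tilde V .
\]
Since $V$ is centered and uncorrelated with $W$, the map $T$ preserves mean and variance. We call $X$ \emph{invariant} if $TP=P$, and \emph{blind} if it is invariant and the model is not reversible.

\begin{proposition}\label{prop:limit}
We have $\E\Delta_{emp}=O(1/m)$. If $X$ is invariant, then also $\E\Delta^{bw}_{emp}=O(1/m)$. Otherwise $\Delta^{bw}_{emp}$ converges in probability to $\|\mu[X]-\mu[X']\|^2>0$.
\end{proposition}
\begin{proof}
The vectors $\xi_{ij}=\Phi(g(y_i)+v_j)-\mu[X']$ are bounded, and $\E\langle\xi_{ij},\xi_{i'j'}\rangle=0$ when the four indices are distinct. Hence $\E\|m^{-2}\sum_{i,j}\xi_{ij}\|^2=O(1/m)$. In the same way, the other three averages are within $O(1/m)$ of $\mu[X]$, $\mu[Y]$ and $\mu[Y]$ in mean square.
\end{proof}

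The blind causes are therefore exactly the counterexamples to \cite[Theorem~4]{SMFP}. Symmetry provides a cheap one. If $f(x)=x^2$ and $X$ is standard Gaussian, then $g=0$, so $\Delta^{bw}_{emp}=0$ for every sample, although $V=X$ depends on $Y$. To exclude such effects, we assume from now on that
\begin{center}
\emph{$f$ is continuous and strictly increasing.}
\end{center}
Decreasing mechanisms are covered by changing the sign of $Y$. Table~\ref{tab} gives an overview of the results.

\begin{table}
\centering
\begin{tabular}{|l|l|l|c|}
\hline
noise & mechanism & blind causes & Theorem\\
\hline
Gaussian & bounded & for every variance & \ref{thm:bounded}\\
Gaussian & growth $0<\alpha<1$ & for every small variance & \ref{thm:unbounded}\\
Gaussian & linear & none & \ref{thm:linear}\\
Gaussian & growth $\alpha\ge2$ & none & \ref{thm:fast}\\
\hline
order $1\le\beta<2$ & linear & for every small variance & \ref{thm:unbounded}\\
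Laplace, logistic & any growth $\alpha>0$ & for every small variance & \ref{thm:unbounded}\\
\hline
\end{tabular}
\caption{Which models admit a blind cause? Growth $\alpha$ refers to $|f(x)|\asymp|x|^\alpha$, and order $\beta$ to log-concave noise with log-density $\asymp-|u|^\beta$. The theorems give the precise assumptions.}
\label{tab}
\end{table}

\subsection{Posterior means under log-concave noise}
In all that follows, $U$ has a density $q=e^{-\varphi}$ with $\varphi:\R\to\R$ convex. Then $Y$ has the positive continuous density $p(y)=\E q(y-f(X))$. We use the version
\[
\pi_y(dx)=q(y-f(x))\,P(dx)/p(y)
\]
of the posterior, whose mean is $g(y)$. Let
\[
F(x)=\Prob(f(x)+U>0),\qquad \kappa=\Cov(X,F(X)).
\]
The function $F$ is strictly increasing, so $\kappa>0$ unless $X$ is constant.

\begin{lemma}\label{lem:post}
Let $X$ be nonconstant.
\begin{enumerate}
\item[(i)] The function $g$ is continuous, nondecreasing and nonconstant. If $a$ is nondecreasing and $\E[|a(X)|(1+|W|)]<\infty$, then
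\[
\Cov(a(X),W)\ge4\kappa\Cov(a(X),F(X)).
\]
\item[(ii)] If $U$ is Gaussian and $X$ is invariant, then $X$ has a strictly positive density on $\R$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Continuity follows by dominated convergence. For $y<y'$, the ratio $q(y'-s)/q(y-s)$ is nondecreasing in $s$. This is the monotone likelihood ratio property \cite{KR}, and it makes $g$ and $A(y)=\int a\,d\pi_y$ nondecreasing. Let $S=1_{\{Y>0\}}$. Given $S$, two nondecreasing functions of $Y$ have nonnegative covariance. Therefore
\begin{align*}
\Cov(a(X),W)=\Cov(A(Y),W)&\ge\Cov\bigl(\E[A(Y)\mid S],\E[W\mid S]\bigr)\\
&=\Cov(A(Y),S)\Cov(W,S)/\Var S .
\end{align*}
Here $\Cov(A(Y),S)=\Cov(a(X),F(X))\ge0$, $\Cov(W,S)=\kappa>0$, and $\Var S\le1/4$. In particular, $g$ is nonconstant.

(ii) We may take $U$ standard. Then $g'(y)=\Cov(X,f(X)\mid Y=y)>0$. For $s<s'$, we have $q(y-f(s))/q(y-f(s'))\to0$ as $y\to\infty$. Hence $\int_{(-\infty,s]}(1+|x|)\,d\pi_y\to0$ for every $s<\operatorname{ess\,sup}X$, and $g(y)\to\operatorname{ess\,sup}X$. Since $\Prob(V>0)>0$, a finite essential supremum would be exceeded by $X'$. Thus $g(y)\to\infty$, and likewise $g(-y)\to-\infty$. So $g$ is a diffeomorphism of $\R$, and $W$ has a positive density. The same is then true of $W+\tilde V$.
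\end{proof}

\section{Identifying the Direction from One Marginal}\label{sec:sound}

\subsection{Introduction and Earlier Work}
Reversibility is well understood. Hoyer et al.\ \cite{Hoyer} showed that it imposes a differential equation on the model. Under smoothness assumptions, Zhang and Hyv\"arinen \cite{ZH} reduced the solutions to five special families, and for Gaussian noise only the linear Gaussian model is left \cite[Lemma~6]{ZH}. See \cite{Peters} for the multivariate theory and \cite{Kpotufe} for consistent estimation. All of these results use the full independence of $V$ and $Y$.

Invariance is weaker. It says that the law of $W+V$ is the convolution of the laws of $W$ and $V$, a relation known as \emph{sub-independence} \cite{Hamedani}. Schennach \cite{Schennach} has argued that sub-independence is about as weak as a conditional mean restriction. The proof of \cite[Theorem~4]{SMFP} derives invariance from $\Delta_{emp}^{bw}\to0$ and then treats it as reversibility. This step needs $(X',Y)$ to be distributed like $(X,Y)$, whereas only $X'$ is known to be distributed like $X$. The subsequent analysis in \cite{SSTS} concerns the convergence of the kernel mean estimators and does not bear on this step.

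We are not aware of earlier results on invariant causes. Related characterizations of the normal law in estimation theory start from stronger hypotheses, such as linearity of $g$ \cite{Akyol}.

\subsection{Linear Mechanisms}
For a linear mechanism and Gaussian noise, affine changes of $X$ and $Y$ reduce the model to $Y=X+U$ with $U$ standard. The result holds in every dimension, with the same definitions of $W$, $V$ and $X'$. We write $h$ for differential entropy, $I$ for mutual information and $\mathrm{KL}$ for relative entropy.

\begin{theorem}\label{thm:linear}
Let $X\in\R^d$ satisfy $\E|X|^2<\infty$, and let $Y=X+U$ with $U\sim\Ncal(0,\mathrm{Id})$ independent of $X$. If $X$ has a density of finite entropy, then
\begin{equation}\label{eq:entropy}
h(X')-h(X)=I(V;Y)+\mathrm{KL}\bigl(P_{(X',\,Y-X')}\,\big\|\,P_{X'}\otimes\Ncal(0,\mathrm{Id})\bigr).
\end{equation}
Whether or not it has a density, $X$ is invariant if and only if it is Gaussian (possibly degenerate).
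\end{theorem}
\begin{proof}
Suppose that $h(X)$ is finite. All entropies below are bounded above because of the second moments. They are bounded below because $h(Y)\ge h(U)$ and $h(X')\ge h(V)\ge h(X,Y)-h(Y)$. Shears preserve volume, so, as in \cite[Lemma~1]{Kpotufe},
\[
h(X)+h(U)=h(X,Y)=h(Y)+h(V)-I(V;Y).
\]
Now put $U'=Y-X'$. Since $\tilde V\independent Y$, we have $h(X',U')=h(X',Y)=h(Y)+h(V)$. Both $V$ and $\tilde V$ are orthogonal to all square integrable functions of $Y$, which gives
\[
\E|U'|^2=\E|Y-W|^2+\E|V|^2=\E|Y-W-V|^2=\E|U|^2 .
\]
The Gaussian log-density is an affine function of $|u|^2$. The relative entropy in \eqref{eq:entropy} is therefore equal to $h(X')+h(U)-h(X',U')$. Combining the three entropy identities proves \eqref{eq:entropy}.

If $X$ is Gaussian, then $V\independent Y$ and $X$ is invariant. Conversely, let $X$ be invariant and nonconstant. The component of $Y$ orthogonal to the affine hull of the support of $X$ is independent of everything else, so we may assume that this hull is $\R^d$. Differentiating $p$ gives the classical formulas \cite{Robbins,HN}
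\[
g(y)=y+\nabla\log p(y),\qquad Dg(y)=\Cov(X\mid Y=y).
\]
Choose $r$ such that the restriction $P_r$ of $P$ to $\{|x|\le r\}$ is not carried by a hyperplane. As $p\le(2\pi)^{-d/2}$, we have $\pi_y\ge e^{-(|y|+r)^2/2}P_r$, and hence $Dg(y)\succeq c\,e^{-(|y|+r)^2/2}\,\mathrm{Id}$ for some $c>0$. So $g$ is a diffeomorphism onto its image, $W$ has a density, and
\[
h(X)=h(X')\ge h(W)=h(Y)+\E\log\det Dg(Y)>-\infty .
\]
Thus \eqref{eq:entropy} applies and yields $I(V;Y)=0$. Then $Dg$ is constant, $\log p$ is quadratic, and $Y$ is Gaussian. Dividing characteristic functions shows that $X$ is Gaussian.
\end{proof}

Note that \eqref{eq:entropy} is quantitative: the dependence between the backward residual and the regressor is at most the entropy gained by the one marginal that the score inspects.

\subsection{Mechanisms of at Least Quadratic Growth}
For nonlinear $f$, the shuffle need not preserve the variance of the forward residual, and the entropy argument is not available. Instead, we show that the right tails of $X$ and $X'$ cannot agree. Nothing is assumed about the regularity of these tails.

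\begin{theorem}\label{thm:fast}
Let $U$ be Gaussian. Suppose that $f$ is continuously differentiable and that $f'(x)/x^{\alpha-1}$ has a finite positive limit as $x\to+\infty$, for some $\alpha\ge2$. Then no nonconstant cause is invariant.
\end{theorem}
\begin{proof}
After affine changes of $X$ and $Y$, the noise is standard and $f'(x)\sim\alpha x^{\alpha-1}$. For each $\eta>1$ and all large $t$, we then have
\begin{equation}\label{eq:slope}
|f(x)-f(t)|\ge\eta^{-1}t^{\alpha-1}|x-t|\quad(x\ge0),\qquad f(t)-f(x)\ge\eta^{-1}t^\alpha\quad(x<0).
\end{equation}
Put $N=2\alpha-1\ge3$. We will use
\begin{equation}\label{eq:number}
(2-1/\alpha)^N\ge(3/2)^{2\alpha-1}>1+\alpha .
\end{equation}
Suppose that $X$ is nonconstant and invariant. For integers $n\ge0$, let $P_n=\Prob(n\le X<n+1)$, which is positive by Lemma~\ref{lem:post}. Let $G(u)=\Prob(U>u)$.

\medskip\noindent\emph{Step 1: $P_n$ decays faster than every exponential.}
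Otherwise there is $\lambda>0$ with $P_{n_0}\ge e^{-\lambda n_0}$ for infinitely many $n_0$. For such an $n_0$, let $n$ maximize $P_ne^{-2\lambda|n-n_0|}$. Then $1\ge P_n\ge e^{-\lambda n_0+2\lambda|n-n_0|}$, so $n\ge n_0/2$. This gives arbitrarily large $n$ with
\begin{equation}\label{eq:flat}
P_n\ge e^{-2\lambda n},\qquad P_j\le P_ne^{2\lambda|j-n|}\quad(j\ge0).
\end{equation}
Let $B(t)=\E(X-t)_+-\E(W-t)_+\ge0$. Since $\E(W-t)_+\ge\E[W-t;\,Y>f(t)]=\E[X-t;\,Y>f(t)]$, we have
\[
B(t)\le\E\bigl[|X-t|\,G(|f(X)-f(t)|)\bigr].
\]
By \eqref{eq:slope} and \eqref{eq:flat}, uniformly in $|t-n|\le3$,
\[
B(t)\le P_n\sum_je^{-|j-n|}\sup_{u\ge0}ue^{(2\lambda+1)(u+4)}G\Bigl(\frac{t^{\alpha-1}u}2\Bigr)+(t+\E|X|)\,G\Bigl(\frac{t^\alpha}2\Bigr)=o(P_n).
\]
The trapezoid $(x-n+1)_+-(x-n)_+-(x-n-1)_++(x-n-2)_+$ lies between the indicators of $[n,n+1]$ and $[n-1,n+2]$. Its expectations at $X$ and at $W$ differ by four values of $B$, so $\Prob(n-1\le W\le n+2)\ge(1-o(1))P_n$.

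On the other hand, invariance gives $B(t)=\E w(t-W)$, where $w(s)=\E(V-s)_+-(-s)_+$ is continuous and nonnegative, with $w(0)>0$. Hence
\[
\int_{n-2}^{n+3}B(t)\,dt\ge\Prob(n-1\le W\le n+2)\int_{-1}^1w(s)\,ds,
\]
which is not $o(P_n)$, a contradiction.

\medskip\noindent\emph{Step 2: two inequalities for the tail.}
Let $J(n)=-\log P_n$. By Step~1, $L(\theta)=\max_{n\ge0}(\theta n-J(n))$ is finite for all $\theta>0$. Let $n(\theta)$ be the smallest maximizer. It is nondecreasing, tends to infinity, and equals $L'(\theta)$ almost everywhere. We consider only $\theta\ge1$ so large that $L(\theta)\ge0$. For integers $t\ge0$,
\begin{equation}\label{eq:tailX}
\Prob(X\ge t)\le2e^{L(\theta)-\theta t}.
\end{equation}
Fix $\eta>1$. In the rest of the proof, the constants $c,C>0$ and the meaning of ``large'' may depend on $\eta$ and on the model. On the event $\{n\le X<n+1,\ Y\le0\}$ we have $V\ge n-g(0)$. So, for large $n$,
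\begin{equation}\label{eq:tailV}
\Prob(V\ge n-C)\ge P_n\,G(f(n+1))\ge\exp\bigl(-J(n)-\tfrac\eta2n^{N+1}\bigr).
\end{equation}
We claim that, for large $\theta$ and $n=n(\theta)$,
\begin{equation}\label{eq:tailW}
\Prob(W\ge n-C)\ge c\exp\bigl(-J(n)-\tfrac\eta2\theta^2n^{1-N}\bigr).
\end{equation}
Take an integer $C\ge\eta/(\eta-1)$, and let
\begin{align*}
p_+(y)&=\E[q(y-f(X));\,n\le X<n+1],\\
p_-(y)&=\E[(n-X)\,q(y-f(X));\,X<n-C].
\end{align*}
Then $p\cdot(g-n+C)\ge p_+-p_-$ and $p\ge p_+$, so $\Prob(W\ge n-C)\ge\int(p_+-p_-)_+$. We integrate only over $y>f(n)+\tau$, where $\tau=\eta^2\theta n^{1-\alpha}$. There, $p_+$ has integral at least $P_nG(\tau)$. With $\delta_x=f(n)-f(x)$, the integral of $p_-$ is
\[
\E[(n-X)\,G(\tau+\delta_X);\,X<n-C]\le G(\tau)\,\E\bigl[(n-X)\,e^{-\tau\delta_X-\delta_X^2/2};\,X<n-C\bigr].
\]
If $j\le x<j+1$ with $0\le j<n-C$, then \eqref{eq:slope} gives $\delta_x\ge\eta^{-2}n^{\alpha-1}(n-j)$, and thus $P_je^{-\tau\delta_x}\le P_je^{-\theta(n-j)}\le P_n$. If $x<0$, then $e^{-\tau\delta_x}\le e^{-\theta n}\le P_n$. The last expectation is therefore at most
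\[
P_n\Bigl(\sum_{i\ge1}i\,e^{-n^{2\alpha-2}i^2/(2\eta^4)}+(n+\E|X|)\,e^{-n^{2\alpha}/(2\eta^2)}\Bigr)\le P_n/2
\]
for large $\theta$. Hence $\Prob(W\ge n-C)\ge P_nG(\tau)/2\ge cP_ne^{-\eta\tau^2/2}$. This is \eqref{eq:tailW} with $\eta^5$ in place of $\eta$, which suffices as $\eta>1$ was arbitrary.

By invariance, $\Prob(W\ge s)\Prob(V\ge t)\le\Prob(X\ge s+t)$. Inserting \eqref{eq:tailX}--\eqref{eq:tailW} and enlarging $C$, we get, for all large $\theta,\theta_1,n_2$ and with $n_1=n(\theta_1)$,
\[
\theta(n_1+n_2-C)-L(\theta)\le J(n_1)+J(n_2)+\tfrac\eta2\bigl(\theta_1^2n_1^{1-N}+n_2^{N+1}\bigr).
\]
The choices $n_2=n(\theta)$ and $\theta_1=\theta$ give, respectively,
\begin{align}
\theta(n_1-C)&\le J(n_1)+\tfrac\eta2\bigl(\theta_1^2n_1^{1-N}+n(\theta)^{N+1}\bigr),\label{eq:A}\\
\theta(n_2-C)&\le J(n_2)+\tfrac\eta2\bigl(n_2^{N+1}+\theta^2n(\theta)^{1-N}\bigr).\label{eq:B}
\end{align}

\medskip\noindent\emph{Step 3: the ratio $r(\theta)=n(\theta)^N/\theta$ satisfies $\ell:=\liminf_{\theta\to\infty}r(\theta)>1$.}
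Suppose first that $\ell=0$, and fix a large $\theta_0$. There are $\theta\to\infty$ along which $r=r(\theta)\to0$ and $r(\cdot)\ge r/2$ on $[\theta_0,\theta]$. Put $\theta_1=r\theta/16=n(\theta)^N/16$, which tends to infinity. Then
\[
J(n_1)\le\theta_1n_1=o(\theta n_1),\qquad\theta_1^2n_1^{1-N}=\theta_1n_1/r(\theta_1)\le\theta n_1/8 .
\]
As $n(\theta)^{N+1}=r\theta\,n(\theta)$, inequality \eqref{eq:A} with $\eta=2$ eventually gives $n_1\le2r\,n(\theta)$. But $n_1^N=r(\theta_1)\theta_1\ge r\,n(\theta)^N/32$. Thus $2^Nr^{N-1}\ge1/32$, contradicting $r\to0$.

Now let $0<\ell<\infty$. Take $\theta\to\infty$ with $r(\theta)\to\ell$, and $\theta_1=t\theta$ with $t=\ell/(\ell+\alpha)$. We can write \eqref{eq:A} as
\[
L(\theta_1)+(1-t)\theta n_1-\tfrac\eta2\theta_1^2n_1^{1-N}\le\tfrac\eta2n(\theta)^{N+1}+C\theta .
\]
Here $n_1\ge(1-o(1))(\ell\theta_1)^{1/N}$ and, by integrating $L'$, $L(\theta_1)\ge(1-o(1))\frac N{N+1}\theta_1(\ell\theta_1)^{1/N}$. Divide by $\theta(\ell\theta)^{1/N}$, let $\theta\to\infty$, and then let $\eta\to1$. The result is
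\[
t^{1/N}\Bigl(1-\frac t{2\alpha}-\frac t{2\ell}\Bigr)\le\frac\ell2,\qquad\text{that is,}\qquad(2-1/\alpha)^N\le\ell^{N-1}(\ell+\alpha).
\]
By \eqref{eq:number}, $\ell>1$.

\medskip\noindent\emph{Step 4: $\ell>1$ is impossible.}
Choose $\ell'>1$ and a large $\theta_0$ such that $r(\cdot)\ge\ell'$ on $[\theta_0,\infty)$. For large $\theta$ and $n=n(\theta)$,
\begin{equation}\label{eq:Jbound}
J(n)=\theta n-L(\theta)\le\theta_0n+\int_0^\infty\bigl(n-(\ell's)^{1/N}\bigr)_+ds=\theta_0n+\frac{n^{N+1}}{2\alpha\ell'}\le\frac{n^{N+1}}{2\alpha}.
\end{equation}
Applying \eqref{eq:B} with $\eta=2$ and a fixed large $n_2$ shows that $n(\theta)^{N-1}\le\theta$ eventually. Hence $r(\theta)\le\theta^{1/(N-1)}\le\theta^{1/2}$, and
\[
\theta_2:=\frac{\theta}{(1+\alpha)\,r(\theta)}
\]
tends to infinity with $\theta$. Given $\eta>1$, there are arbitrarily large $\theta$ with $r(\theta_2)\le\eta\,r(\theta)$. Indeed, if $\limsup r$ is finite, we let $r(\theta)$ tend to it, and otherwise we let $\theta$ nearly maximize $r$ on $[\theta_0,\theta]$.

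For such $\theta$, write $r=r(\theta)\ge1$ and $n_2=n(\theta_2)$. Then $\theta_2\le n_2^N\le\eta\theta/(1+\alpha)$. By \eqref{eq:Jbound}, $J(n_2)+\frac\eta2n_2^{N+1}\le\eta^2\theta n_2/(2\alpha)$. Since $\theta^2n(\theta)^{1-N}=\theta\,n(\theta)/r$, inequality \eqref{eq:B} becomes
\[
2-\frac{\eta^2}\alpha-o(1)\le\frac{\eta\,n(\theta)}{r\,n_2}\le\frac\eta r\Bigl(\frac{r\theta}{\theta_2}\Bigr)^{1/N}=\eta(1+\alpha)^{1/N}r^{2/N-1}\le\eta(1+\alpha)^{1/N}.
\]
For $\eta$ close to $1$, this contradicts \eqref{eq:number}.
\end{proof}

A strictly monotone polynomial has degree one or at least three. Together with Proposition~\ref{prop:limit}, the two theorems thus give the following.

\begin{corollary}
Let $U$ be Gaussian, $f$ a strictly monotone polynomial, and $X$ nonconstant with finite variance. Unless $f$ is linear and $X$ is Gaussian, $\Prob(\Delta_{emp}<\Delta^{bw}_{emp})\to1$ as $m\to\infty$.
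\end{corollary}

\section{Blind Causes and Fixed Points of the Shuffle}\label{sec:blind}

We say that the noise has \emph{order} $\beta\ge1$ if its density is $e^{-\varphi}$, with $\varphi$ convex, and the right derivative of $\varphi$ satisfies
\[
c|u|^{\beta-1}\le\operatorname{sign}(u)\,\varphi'(u)\le C|u|^{\beta-1}\qquad\text{for large }|u|.
\]
Then $|\varphi'(u)|\le C(1+|u|)^{\beta-1}$ and $q(u)\le Ce^{-c|u|^\beta}$ for all $u$. Here and below, $c$ and $C$ are positive constants that may change from line to line. Gaussian noise has order $2$, while Laplace and logistic noise have order $1$.

\subsection{Continuity and Irreversibility}
Let $\Mcal(x_0,\sigma)$ be the convex set of laws with mean $x_0$ and variance $\sigma^2>0$, equipped with the topology of weak convergence. The Schauder--Tychonoff theorem \cite{Tychonoff} states that a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. It applies to subsets of $\Mcal(x_0,\sigma)$, viewed inside the space of finite signed measures.

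\begin{lemma}\label{lem:cont}
The map $T:\Mcal(x_0,\sigma)\to\Mcal(x_0,\sigma)$ is continuous.
\end{lemma}
\begin{proof}
A convergent sequence of laws can be realized by variables $X_n\to X$ almost surely. The second moments are bounded, so the convergence also holds in $L^1$. As $q$ is bounded and continuous and $p>0$, the corresponding regression functions satisfy $g_n(y_n)\to g(y)$ whenever $y_n\to y$. Hence $W_n=g_n(f(X_n)+U)\to W$ and $V_n\to V$ almost surely, and the convolutions of their laws converge.
\end{proof}

We also need to know that our fixed points are not reversible. The classification in \cite{ZH} requires smoothness that we do not have, so we argue directly.

\begin{lemma}\label{lem:irrev}
Let $X$ be nonconstant and let the noise have order $\beta$. The model is not reversible if
\begin{enumerate}
\item[(i)] $\beta>1$ and, for each $y_0$, $f(g(y_0)-g(y))=o(y)$ as $y\to\infty$; or
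\item[(ii)] $\beta=1$, $f(\R)=\R$, and $g$ is bounded.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $V\independent Y$. Fix $y_0<y_1$ with $d_0=g(y_1)-g(y_0)>0$. By continuity in $y$, every $\pi_y$ is the translate of $\pi_{y_0}$ by $g(y)-g(y_0)$. All $\pi_y$ have the same support, which is thus invariant under the translations in $[0,d_0]$, and so equals $\R$. Up to an additive constant, $\log(d\pi_y/d\pi_{y_0})$ is the continuous function
\[
A_y(x)=\varphi(y_0-f(x))-\varphi(y-f(x)).
\]
For $y\ge y_1$, write $g(y)-g(y_0)=nd$ with an integer $n\ge1$ and $d\in[d_0/2,d_0]$. Choose $y'\in[y_0,y_1]$ with $g(y')-g(y_0)=d$. Translating $n$ times by $d$ and multiplying the densities gives
\begin{equation}\label{eq:cocycle}
A_y(x)=\sum_{j=0}^{n-1}A_{y'}(x-jd)+\text{const}\qquad(x\in\R).
\end{equation}

(i) By \eqref{eq:cocycle}, $A_y(0)-A_y(-d)=A_{y'}(0)-A_{y'}(-nd)$. For large $y$, the left side is at least $cy^{\beta-1}-C$. The right side is at most $C(1+|f(-nd)|)^{\beta-1}=o(y^{\beta-1})$, a contradiction.

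(ii) Now $A_y(\infty)-A_y(-\infty)=(y-y_0)(\varphi'(\infty)-\varphi'(-\infty))$, where the second factor is finite and positive. So \eqref{eq:cocycle} gives $y-y_0=n(y'-y_0)$. The right side stays bounded as $y\to\infty$, a contradiction.
\end{proof}

To find compact invariant sets, we write the shuffle as one step of a random walk. The law $TP$ is that of $V+\tilde W=X+D$, where
\[
D=g(\tilde Y)-g(f(X)+U).
\]
When $X$ is large, this step tends to be negative. We exploit this through drift inequalities, as in the theory of Markov chains \cite{MT}. In our case the transition rule itself depends on $P$ through $g$, so the bounds must be uniform in $P$.

\subsection{Bounded Mechanisms}

\begin{theorem}\label{thm:bounded}
Let $f$ be bounded and let the noise have order $\beta>1$. For every $x_0\in\R$ and every $\sigma>0$, there is a blind cause with mean $x_0$ and variance $\sigma^2$.
\end{theorem}
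\begin{proof}
By translating $X$ and $Y$, we may assume that $x_0=0$ and $f(0)=0$. Constants may depend on $f,q,\sigma$, but not on $P\in\Mcal(0,\sigma)$. Since $q$ is bounded below on compact sets,
\[
\sigma\ge\kappa=\E[X(F(X)-F(0))]\ge c\,\E|Xf(X)|.
\]
Moreover, $p(y)g(y)=\E[X(q(y-f(X))-q(y))]$ and $|\varphi(y-f(x))-\varphi(y)|\le C|f(x)|(1+|y|)^{\beta-1}$. It follows that $|g(y)|\le\kappa\exp(C(1+|y|)^{\beta-1})$. As $|Y|\le|U|+C$, we obtain
\begin{equation}\label{eq:Dmom}
\E[\,|W|^j+|D|^j\mid X]\le C\kappa^j\qquad(1\le j\le4).
\end{equation}

Suppose that $\E X^4<\infty$. In $\Cov(X^3,F(X))=\frac12\E[(X^3-\tilde X^3)(F(X)-F(\tilde X))]$, the integrand is nonnegative. Restricting it to $\{|X|\ge3\sigma,\ |\tilde X|\le2\sigma\}$ and using $\Prob(|\tilde X|\le2\sigma)\ge3/4$, we find that $\Cov(X^3,F(X))\ge c\,\E|X|^3-C$. Now expand $(X+D)^4$. The linear term in $D$ has expectation $-4\Cov(X^3,W)$, to which Lemma~\ref{lem:post} applies, and the higher terms contribute at most $C\kappa$ by \eqref{eq:Dmom}. Hence there are constants $c_1,C_1>0$ with
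\begin{equation}\label{eq:drift4}
\E(X+D)^4\le\E X^4+\kappa\bigl(C_1-c_1\E|X|^3\bigr).
\end{equation}

For $0<\varepsilon<1$, let $T_\varepsilon P=(1-\varepsilon)TP+\varepsilon\,\Ncal(0,\sigma^2)$. By \eqref{eq:drift4}, $T_\varepsilon$ maps the nonempty compact convex set
\[
\Bigl\{P\in\Mcal(0,\sigma):\int x^4\,dP\le3\sigma^4+C_1\sigma/\varepsilon\Bigr\}
\]
into itself. By Lemma~\ref{lem:cont}, it has a fixed point $P_\varepsilon$ there. For $X\sim P_\varepsilon$, inequality \eqref{eq:drift4} gives
\[
\varepsilon(\E X^4-3\sigma^4)\le(1-\varepsilon)\kappa\bigl(C_1-c_1\E|X|^3\bigr).
\]
So either $\E X^4\le3\sigma^4$ or $\E|X|^3\le C_1/c_1$. In both cases the third absolute moment is bounded independently of $\varepsilon$. Along a sequence $\varepsilon\to0$, the $P_\varepsilon$ therefore converge to some $P\in\Mcal(0,\sigma)$, and $TP=P$ by Lemma~\ref{lem:cont}. Lemma~\ref{lem:irrev}(i) shows that $P$ is blind.
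\end{proof}

For example, the model $Y=\tanh X+U$ with Gaussian noise has blind causes of every mean and variance, however small the noise is. By Lemma~\ref{lem:post}(ii), they have strictly positive densities.

\subsection{Unbounded Mechanisms}
If $f$ is unbounded, a rare and distant value of $X$ can be recognized from $Y$, and then the shuffle hardly pulls it back. We rule out such values by imposing a light tail, and show that the shuffle reproduces the tail bound.

\begin{theorem}\label{thm:unbounded}
Let the noise have order $\beta\ge1$, and let $c|x|^\alpha\le|f(x)|\le C|x|^\alpha$ for large $|x|$, where
\[
\alpha>0,\qquad\alpha(\beta-1)<1 .
\]
Suppose that $f$ has a finite positive derivative at $x_0$. For every sufficiently small $\sigma>0$, there is a blind cause with mean $x_0$ and variance $\sigma^2$.
\end{theorem}
\begin{proof}
Again let $x_0=0$ and $f(0)=0$. Put $\zeta=\alpha(\beta-1)$, choose $z$ with $\max(\zeta,1-\alpha)<z<1$, and let
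\[
\gamma=\alpha+z,\qquad b=(\beta-1)/z .
\]
Then $\gamma>\max(1,\alpha\beta)$ and $\alpha b<1$. Moreover, $b\gamma<\beta$, which is equivalent to $\gamma>\alpha\beta$, and $b+(\gamma-1)/\alpha<\beta$, which is equivalent to $(z-1)(z-\zeta)<0$. Fix $\rho$ with
\[
\max\bigl(b\gamma,\ b+(\gamma-1)/\alpha\bigr)<\rho<\beta .
\]
We write $\omega(y)$ for any function of the form $\exp(C(1+|y|^\rho))$. All of these are integrable against $q$.

Let $\psi(x)=\chi(x)e^{|x|^\gamma}$, where $\chi$ is smooth and nondecreasing, vanishes on $(-\infty,1]$, and equals $1$ on $[2,\infty)$. Then $\psi'\ge\psi\ge0$. For $\sigma\le1$, define
\[
\Kcal=\bigl\{P\in\Mcal(0,\sigma):\ \E\psi(X)\le\sigma^2,\ \E\psi(-X)\le\sigma^2\bigr\}.
\]
This set is convex and compact, and it contains the uniform law on $\{\pm\sigma\}$. We show that $T\Kcal\subset\Kcal$ for small $\sigma$. Constants are independent of $\sigma$ and of $P\in\Kcal$.

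\medskip\noindent\emph{Step 1: upper bounds on $g$.}
For $P\in\Kcal$,
\begin{equation}\label{eq:mom}
\E e^{|X|^\gamma}\le C,\qquad\E\bigl[X^2e^{|X|^\gamma/2}\bigr]\le C\sigma^2,\qquad\E\bigl[|X|e^{|X|^\gamma/2}\bigr]\le C\sigma .
\end{equation}
Let $\Lambda_x(y)=q(y-f(x))/q(y)$. By Young's inequality with exponents $\gamma/\alpha$ and $\gamma/z$, and since $\alpha\beta<\gamma$,
\begin{equation}\label{eq:logL}
|\log\Lambda_x(y)|\le C|f(x)|\bigl(1+|y|+|f(x)|\bigr)^{\beta-1}\le\tfrac14|x|^\gamma+C(1+|y|^{b\gamma}).
\end{equation}
We also have $|f(x)|\le C|x|(1+|x|)^\alpha$. With $|e^s-1|\le|s|e^{|s|}$, this gives
\[
|\Lambda_x(y)-1|\le|x|\,e^{|x|^\gamma/2}\,\omega(y).
\]
By Jensen's inequality, $p(y)/q(y)=\E\Lambda_X(y)\ge\exp(-C(1+|y|^{b\gamma}))$. Since $g=\E[X(\Lambda_X-1)]/\E\Lambda_X$, we conclude from \eqref{eq:mom} that
\begin{equation}\label{eq:g1}
|g|\le\sigma^2\omega,\qquad|p-q|\le\sigma\omega q,\qquad q/\omega\le p\le\omega q .
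\end{equation}
A second use of Jensen's inequality, together with \eqref{eq:logL}, gives $e^{|g(y)|^\gamma/2}\le\int e^{|x|^\gamma/2}d\pi_y\le\exp(C(1+|y|^{b\gamma}))$. Thus
\begin{equation}\label{eq:g2}
|g(y)|\le C(1+|y|^b).
\end{equation}

\medskip\noindent\emph{Step 2: the drift.}
By \eqref{eq:mom}, at least half of the variance of $X$ comes from a fixed compact interval. On that interval $x(F(x)-F(0))\ge cx^2$, because $f'(0)>0$. Hence $\kappa\ge c\sigma^2$. Now $\kappa=\E[W;Y>0]=-\E[W;Y\le0]$, and by \eqref{eq:g1} there is a constant $M$ with $\E[|W|;|Y|>M]\le\kappa/2$. As $g$ is nondecreasing,
\begin{equation}\label{eq:gM}
g(M)-g(-M)\ge\kappa\ge c\sigma^2 .
\end{equation}
Let $D_x=g(\tilde Y)-g(f(x)+U)$ be the step taken from $x$. We have
\[
\E[g(f(1)+U)-g(U)]=\int\Prob\bigl(U<y\le U+f(1)\bigr)\,dg(y)\ge c\sigma^2
\]
by \eqref{eq:gM}, and $|\E g(U)|=|\int g\,(q-p)|\le C\sigma^3$ by \eqref{eq:g1}. For small $\sigma$, therefore,
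\begin{equation}\label{eq:drift}
\E D_x\le-\E g(f(1)+U)\le-c\sigma^2\qquad(x\ge1).
\end{equation}

\medskip\noindent\emph{Step 3: steps from large $x$.}
Let $R=\max(|U|,|\tilde Y|)$. By \eqref{eq:g1}, $\E\omega(R)\le C$ for every $\omega$. Consider $x\ge2$ with $f(x)\ge M$.

If $D_x\le0$, then $\psi(x+D_x)\le e^{D_x}\psi(x)$, since $\psi'\ge\psi$. On the event $\{\tilde Y\le-M,\ U\ge0\}$, whose probability is at least $c$, we have $D_x\le-c\sigma^2$ by \eqref{eq:gM}.

If $D_x>0$, then $\tilde Y>f(x)+U$ by monotonicity of $g$, so $R>f(x)/2$. This implies $x\le CR^{1/\alpha}$ and $|f(x)+U|\le3R$. By \eqref{eq:g1} and \eqref{eq:g2}, $D_x\le\min(\sigma^2\omega(R),CR^b)$. Since $b<1/\alpha$,
\[
\Gamma:=(x+D_x)^\gamma-x^\gamma\le CD_xR^{(\gamma-1)/\alpha}\le\min\bigl(\sigma^2\omega(R),\,CR^\rho\bigr),
\]
and so $\psi(x+D_x)/\psi(x)-1\le\Gamma e^\Gamma\le\sigma^2\omega(R)$.

Together, the two cases give
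\[
\E\psi(x+D_x)\le\psi(x)\Bigl(1-c\sigma^2+\sigma^2\,\E[\omega(R);R>f(x)/2]\Bigr).
\]
The last expectation is at most $2\,\E[R\,\omega(R)]/f(x)\le C/f(x)$. Hence there is a constant $x_1\ge2$ such that $\E\psi(x+D_x)\le(1-c\sigma^2)\psi(x)$ for all $x>x_1$.

\medskip\noindent\emph{Step 4: the remaining steps.}
For $1/2\le x\le x_1$, we have $|D_x|\le\min(\sigma^2\omega(R),C(1+R^b))$. As $b\gamma<\rho$, it follows that $|\psi''|\le\omega(R)$ between $x$ and $x+D_x$. Taylor's formula and \eqref{eq:drift}, with $\psi'=0$ on $(-\infty,1]$, give
\[
\E\psi(x+D_x)\le\psi(x)+\psi'(x)\,\E D_x+C\sigma^4\le(1-c\sigma^2)\psi(x)+C\sigma^4 .
\]
The event $\{X\ge1/2\}$ has probability at most $4\sigma^2$. On its complement, $\psi(X+D)$ vanishes unless $|D|>1/2$, so that
\[
\psi(X+D)\le8|D|^3\,\psi(\tfrac12+|D|)\le\sigma^6\omega(Y)\,\omega(\tilde Y).
\]
Adding up the three ranges of $X$, we obtain, for small $\sigma$,
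\[
\E\psi(X+D)\le(1-c\sigma^2)\,\E\psi(X)+C\sigma^6\le\sigma^2-c\sigma^4+C\sigma^6\le\sigma^2 .
\]

The assumptions are preserved when $(X,U,f)$ is replaced by $(-X,-U,-f(-\,\cdot))$, so also $\E\psi(-X-D)\le\sigma^2$. Thus $T\Kcal\subset\Kcal$, and $T$ has a fixed point in $\Kcal$ by Lemma~\ref{lem:cont}. If $\beta>1$, then \eqref{eq:g2} and $\alpha b<1$ verify condition (i) of Lemma~\ref{lem:irrev}. If $\beta=1$, then $b=0$, and \eqref{eq:g2} verifies condition (ii). The fixed point is therefore blind.
\end{proof}

In particular, the linear model with Laplace noise has blind causes, although linear non-Gaussian models are the standard example of causal identifiability \cite{Shimizu}. The mechanism $f(x)=x+x^3$ has blind causes under Laplace noise and, by Theorem~\ref{thm:fast}, none under Gaussian noise.

\section{Conclusions}\label{sec:concl}
Whether one shuffled marginal determines the causal direction depends on the growth of the mechanism and the tails of the noise. For Gaussian noise and monotone polynomial mechanisms, it does so whenever the direction is identifiable at all. For the models of Section~\ref{sec:blind}, every admissible pair of mechanism and noise has a continuum of blind causes, whereas reversible models occur only for a few special pairs. Blind causes solve a functional equation, so their existence is compatible with the good empirical performance reported in \cite{SMFP}.

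Our classification is not complete. For Gaussian noise, it leaves open the exponents $1<\alpha<2$ and nonlinear mechanisms of linear growth. For other noise, it leaves open the range $\alpha(\beta-1)\ge1$. We also do not know whether Theorem~\ref{thm:unbounded} extends to all variances, or whether a blind cause is determined by its mean and variance. Finally, as in \cite[Theorem~4]{SMFP}, our statements about the scores assume that the regression functions are known.

\begin{thebibliography}{99}\small

\bibitem{Akyol} E.~Akyol, K.~Viswanatha, and K.~Rose. On conditions for linearity of optimal estimation. \emph{IEEE Transactions on Information Theory}, 58, 2012.

\bibitem{Hamedani} G.~G. Hamedani. Sub-independence: an expository perspective. \emph{Communications in Statistics -- Theory and Methods}, 42, 2013.

\bibitem{HN} C.~Hatsell and L.~Nolte. Some geometric properties of the likelihood ratio. \emph{IEEE Transactions on Information Theory}, 17, 1971.

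\bibitem{Hoyer} P.~O. Hoyer, D.~Janzing, J.~M. Mooij, J.~Peters, and B.~Sch\"olkopf. Nonlinear causal discovery with additive noise models. In \emph{Advances in Neural Information Processing Systems 21}, 2009.

\bibitem{KR} S.~Karlin and H.~Rubin. The theory of decision procedures for distributions with monotone likelihood ratio. \emph{Annals of Mathematical Statistics}, 27, 1956.

\bibitem{Kpotufe} S.~Kpotufe, E.~Sgouritsa, D.~Janzing, and B.~Sch\"olkopf. Consistency of causal inference under the additive noise model. In \emph{International Conference on Machine Learning}, 2014. arXiv:1312.5770.

\bibitem{MT} S.~P. Meyn and R.~L. Tweedie. \emph{Markov Chains and Stochastic Stability}. Springer, 1993.

\bibitem{Peters} J.~Peters, J.~M. Mooij, D.~Janzing, and B.~Sch\"olkopf. Causal discovery with continuous additive noise models. \emph{Journal of Machine Learning Research}, 15, 2014.

\bibitem{Robbins} H.~Robbins. An empirical Bayes approach to statistics. In \emph{Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability}, 1956.

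\bibitem{Schennach} S.~M. Schennach. Convolution without independence. \emph{Journal of Econometrics}, 211, 2019.

\bibitem{SMFP} B.~Sch\"olkopf, K.~Muandet, K.~Fukumizu, and J.~Peters. Computing functions of random variables via reproducing kernel Hilbert space representations. arXiv:1501.06794, 2015. Theorem numbers refer to this version.

\bibitem{Shimizu} S.~Shimizu, P.~O. Hoyer, A.~Hyv\"arinen, and A.~Kerminen. A linear non-Gaussian acyclic model for causal discovery. \emph{Journal of Machine Learning Research}, 7, 2006.

\bibitem{SSTS} C.-J. Simon-Gabriel, A.~\'Scibior, I.~Tolstikhin, and B.~Sch\"olkopf. Consistent kernel mean estimation for functions of random variables. In \emph{Advances in Neural Information Processing Systems 29}, 2016. arXiv:1610.05950.

\bibitem{Tychonoff} A.~Tychonoff. Ein Fixpunktsatz. \emph{Mathematische Annalen}, 111, 1935.

\bibitem{ZH} K.~Zhang and A.~Hyv\"arinen. On the identifiability of the post-nonlinear causal model. In \emph{Uncertainty in Artificial Intelligence}, 2009. arXiv:1205.2599.

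\end{thebibliography}

\end{document}
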